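\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\propG}{Property~$(\mathcal{G})$}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\grad}{grad}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Quadratic equivariants and saddles]{Quadratic equivariants, branches of saddles, and minimal symmetry breaking: elementary proofs}
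\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arjevani and Field showed that if an absolutely irreducible representation has quadratic equivariants satisfying a gradient-like condition, then all non-trivial solution branches of a stable family consist of hyperbolic saddles. A half-page proof of this theorem is given. It rests on one linear relation, with positive coefficients, among the eigenvalues of a limit of rescaled Jacobians. It needs no determinacy theorem, curve selection, or division of branches into types. A short proof is also given of their theorems on minimal models of forced symmetry breaking for the standard representation of $S_k$, by a change of coordinates that turns the solution set into $2^{k-1}$ disjoint branches of hyperbolas.
\end{abstract}

\maketitle

\section{Introduction}
Using only calculus and linear algebra, we reprove the main theorem of Arjevani \& Field~\cite[Thm.~3.6]{AF} on steady-state bifurcation in the presence of quadratic equivariants. We first describe the earlier proofs and what is borrowed from them, and then outline the argument.

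\subsection{Motivation and background}
Consider a family $\xx'=\lambda\xx+Q(\xx)+\cdots$ of equivariant vector fields on an absolutely irreducible representation, where $Q\ne0$ is homogeneous quadratic. Ihrig \& Golubitsky~\cite[Lemma 4.4, Thm.~4.2(B)]{IG} observed that $DQ$ has trace zero. They deduced, under a non-degeneracy condition on $Q$, that axial branches are unstable. Chossat, Lauterbach \& Melbourne~\cite[Thm.~4.2(b)]{CLM} removed the restriction on isotropy, using Euler's identity and the Curve Selection Lemma. (Our account of these two papers follows~\cite{AF}.)

Arjevani \& Field, who were interested in the creation of spurious minima in neural networks, proved the version for smooth families: under a condition called \propG, every non-trivial branch of a stable family is a branch of hyperbolic saddles. They divide branches into type S and type C, according as $Q$ is non-zero or zero in the direction of branching. For type S they give an elementary argument along a $C^1$ branch~\cite[Lemma 3.16]{AF}. To prove the full theorem they replace the family by a Taylor polynomial, using Field's stability theorem~\cite{F89}, which depends on equivariant jet transversality. They then parametrize the branches by the Curve Selection Lemma and treat the two types separately~\cite[\S\S3.4--3.7]{AF}.

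\subsection{Outline of paper and main results}
Section~\ref{sec:gen} contains the definitions. The main theorem is stated and proved in Section~\ref{sec:quad}. For gradient quadratic equivariants it reads as follows.

\medskip
\noindent{\bf Theorem} (Arjevani \& Field).
\emph{Suppose the quadratic equivariants of an absolutely irreducible representation $(V,G)$ of a finite group form a non-zero space of gradient vector fields. Then each non-trivial solution branch of a stable family has index between $1$ and $\dim(V)-1$.}
\medskip

The two algebraic facts we use, the vanishing of the trace and Euler's identity, are those of~\cite{IG,CLM}. Reading stability from a rescaled Jacobian is also classical (cf.~\cite{KL}, \cite[Lemma 3.16]{AF}). The simplification comes from three changes.
\begin{enumerate}
\item We rescale along an arbitrary \emph{sequence} of equilibria. Compactness of the sphere then replaces curve selection, and no parametrization or direction of branching is needed.
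\item The two facts are combined in the single relation
\[
(m+1)\mu_1+\mu_2+\cdots+\mu_m=0,\qquad m=\dim(V),
\]
among the limiting eigenvalues. This covers types S and C, forward and backward branches, and sinks and sources together.
\item A stable family is perturbed by a quadratic term instead of being truncated. The \emph{definition} of stability then does the work of the stability theorem.
\end{enumerate}
The argument also gives a result on all small equilibria of families that need not be stable (Proposition~\ref{prop:key}).

Section~\ref{sec:min} is independent of Section~\ref{sec:quad}. It gives one proof, for odd and even $k$, of the other two theorems of~\cite{AF}, on minimal models of forced symmetry breaking. Completing a square replaces the analysis on invariant planes, the Field--Richardson classification~\cite{FR}, and the appeal to B\'ezout's theorem. The concluding comments show by example that \propG\ is not automatic.

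\section{Generic equivariant bifurcation}\label{sec:gen}
The terminology is that of~\cite[\S2]{AF}. No results from the general theory are needed.

\subsection{Families of equivariant vector fields}
Let $(V,G)$ be a non-trivial absolutely irreducible orthogonal representation of a finite group, and put $m=\dim(V)$. Let $\mathcal V$ be the space of smooth equivariant families
\[
f(\xx,\lambda)=\lambda\xx+F(\xx,\lambda),\qquad F(\zero,\lambda)=\zero,\quad DF_{\lambda,\zero}=0,
\]
where $DF_{\lambda,\xx}$ is the derivative in $\xx$ at $(\xx,\lambda)\in V\times\real$. Write $\mathcal V^r$ for $\mathcal V$ with the topology of $C^r$ convergence on compact sets.

Let $P^{(2)}_G(V,V)$ be the space of homogeneous quadratic equivariants, and let $Q=J^2(f)\in P^{(2)}_G(V,V)$ be the quadratic Taylor term of $F(\cdot,0)$ at $\zero$. By Taylor's theorem, as $(\xx,\lambda)\to(\zero,0)$,
\begin{equation}\label{eq:taylor}
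\begin{aligned}
f(\xx,\lambda)&=\lambda\xx+Q(\xx)+o(\|\xx\|^2),\\
Df_{\lambda,\xx}&=\lambda I+DQ_\xx+o(\|\xx\|).
\end{aligned}
\end{equation}

\subsection{Branches of solutions and stable families}
A \emph{solution branch} is a $C^1$-embedding $\gamma=(\xx,\lambda):[0,\delta]\to V\times\real$ with $\gamma(0)=(\zero,0)$ and $f\circ\gamma=\zero$. Two branches are identified if they agree near $0$ up to reparametrization. A branch is \emph{non-trivial} if $\xx\not\equiv\zero$. In that case $\xx(s)\ne\zero$ for all $s>0$, since the only zeros of $f$ near $(\zero,\lambda)$, $\lambda\neq0$, lie on the $\lambda$-axis.

A branch is \emph{hyperbolic} if $\xx(s)$ is a hyperbolic zero of $f(\cdot,\lambda(s))$ for $s>0$. Its \emph{index} is then the number of eigenvalues of $Df_{\lambda(s),\xx(s)}$ with negative real part, and its \emph{sign} is that of $\lambda(s)$. Let $\Sigma^\star(f)$ be the set of non-trivial branches. Two such sets are \emph{isomorphic} if there is an equivariant bijection between them that preserves sign and index.

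\begin{Def}\label{def:stable}
A family $f\in\mathcal V$ is \emph{stable} if it has finitely many branches, all hyperbolic, and has a neighbourhood $U$ in some $\mathcal V^r$, $r\geq1$, such that for each path $(f^t)_{t\in[0,1]}$ in $U$ starting at $f$:
\begin{enumerate}
\item[(a)] each branch of $f$ extends to a continuous family $\gamma_t$ of hyperbolic branches of $f^t$, defined on a common interval $[0,\delta]$;
\item[(b)] $\Sigma^\star(f^t)$ is isomorphic to $\Sigma^\star(f)$ for all $t$.
\end{enumerate}
\end{Def}

\begin{rem}
We use only that each index occurring in $\Sigma^\star(f)$ also occurs in $\Sigma^\star(f^1)$. This is part of (b). It also follows from (a) alone: by hyperbolicity and the implicit function theorem, both the index at $\gamma_t(s)$ and the property of lying on the $\lambda$-axis are locally constant on $(0,\delta]\times[0,1]$.
\end{rem}

\section{Quadratic equivariants}\label{sec:quad}
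\subsection{\propG}
Let $\mathcal Q_0$ consist of the non-zero $Q\in P^{(2)}_G(V,V)$ such that $DQ_\uu$ has an eigenvalue off the imaginary axis whenever $\|\uu\|=1$ and $Q(\uu)=\zero$.

\begin{Def}[{\cite[\S3.2]{AF}}]
A representation $(V,G)$ with $P^{(2)}_G(V,V)\ne\{0\}$ has \emph{\propG} if $\mathcal Q_0$ is open and dense in $P^{(2)}_G(V,V)$.
\end{Def}

For $Q\in P^{(2)}_G(V,V)$, the map $\xx\mapsto DQ_\xx$ is linear and $DQ_{g\xx}=g\,DQ_\xx\,g^{-1}$ for $g\in G$. So $\tr DQ_\xx$ is an invariant linear function of $\xx$. It vanishes, because $G$ fixes no non-zero vector. With Euler's identity, this gives
\begin{equation}\label{eq:two}
\tr DQ_\xx=0,\qquad DQ_\xx(\xx)=2Q(\xx).
\end{equation}

\begin{exam}[{cf.~\cite[Remarks 4.3(g)]{IG}}]\label{ex:grad}
Every non-zero gradient $Q\in P^{(2)}_G(V,V)$ lies in $\mathcal Q_0$. Indeed, $\{\xx\mid DQ_\xx=0\}$ is an invariant subspace different from $V$, and so is zero. Hence for $\uu\ne\zero$ the symmetric map $DQ_\uu$ is non-zero and has a non-zero real eigenvalue. The theorem in the introduction is therefore a special case of the next one.
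\end{exam}

\subsection{Statement of the main theorem}
\begin{thm}[{\cite[Thm.~3.6]{AF}}]\label{thm:main}
Let $(V,G)$ be an absolutely irreducible representation of a finite group, with \propG. If $f\in\mathcal V$ is stable, then every branch in $\Sigma^\star(f)$ has index in $[1,\dim(V)-1]$. Thus all non-trivial branches consist of hyperbolic saddles, and none of sinks or sources.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{prop}\label{prop:key}
Let $f\in\mathcal V$ and suppose $Q=J^2(f)\in\mathcal Q_0$. At every zero $(\xx,\lambda)$ of $f$ sufficiently near $(\zero,0)$ with $\xx\ne\zero$, the map $Df_{\lambda,\xx}$ has an eigenvalue with positive real part and an eigenvalue with negative real part.
\end{prop}
\begin{proof}
Suppose not. Then there are zeros $(\xx_n,\lambda_n)\to(\zero,0)$, with $\rho_n=\|\xx_n\|>0$, such that the spectra of all the $Df_{\lambda_n,\xx_n}$ lie in the same closed half-plane, $\operatorname{Re}z\ge0$ or $\operatorname{Re}z\le0$. Passing to a subsequence, assume $\xx_n/\rho_n\to\uu$. Dividing the two lines of~\eqref{eq:taylor} by $\rho_n^2$ and $\rho_n$ respectively, we see that $\lambda_n/\rho_n$ tends to $c=-\langle Q(\uu),\uu\rangle$ and
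\[
Q(\uu)=-c\uu,\qquad \rho_n^{-1}Df_{\lambda_n,\xx_n}\to A=cI+DQ_\uu .
\]
By~\eqref{eq:two}, $A\uu=-c\uu$ and $\tr A=mc$. So the eigenvalues $\mu_1=-c,\mu_2,\dots,\mu_m$ of $A$ satisfy
\[
(m+1)\mu_1+\mu_2+\cdots+\mu_m=0 .
\]
By continuity they lie in the given half-plane, so the relation forces all their real parts to vanish. In particular $c=0$. Then $Q(\uu)=\zero$ and the spectrum of $DQ_\uu=A$ lies on the imaginary axis, contradicting $Q\in\mathcal Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be as in Definition~\ref{def:stable}. Since $\mathcal Q_0$ is dense, we can choose $P\in P^{(2)}_G(V,V)$ with $J^2(f)+P\in\mathcal Q_0$, and so small that $f+tP\in U$ for all $t\in[0,1]$. By Proposition~\ref{prop:key}, no branch in $\Sigma^\star(f+P)$ has index $0$ or $m$. By stability, the same holds for $\Sigma^\star(f)$.
\end{proof}

\begin{rems}
(1) The proof covers every stable family, whether or not $J^2(f)\in\mathcal Q_0$. Openness of $\mathcal Q_0$ is not used.\\
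(2) Proposition~\ref{prop:key} uses only~\eqref{eq:taylor} and~\eqref{eq:two}. It therefore holds for $C^2$ families, and for any orthogonal group action that fixes no non-zero vector. The zeros need not be hyperbolic, be isolated, or lie on branches.\\
(3) By Example~\ref{ex:grad}, the proposition applies whenever $J^2(f)$ is a non-zero gradient, with no condition on the higher order terms.
\end{rems}

\section{Minimal models of forced symmetry breaking}\label{sec:min}
\subsection{Standard models}
Let $k\ge3$, and let $S_k$ act on $H=\{\xx\in\real^k\mid\sum x_i=0\}$ by permuting coordinates. Let $S_{k-1}$ be the subgroup fixing the first coordinate. Write $\Pi:\real^k\to H$ for the orthogonal projection, $\one=(1,\dots,1)$, and $\xx^2=(x_1^2,\dots,x_k^2)$. Put $Q(\xx)=\Pi(\xx^2)$. Take $\sigma=0$ if $k$ is odd and $\sigma\in\{\pm1\}$ if $k$ is even, and set
\[
p(\xx,\lambda)=\lambda\xx-Q(\xx)+\sigma\|\xx\|^2\xx .
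\]

\begin{Def}\label{def:model}
A \emph{standard model} is a smooth $S_k$-equivariant family $f$ on $H$ such that
\begin{enumerate}
\item[(a)] $f=p$ near $(\zero,0)$;
\item[(b)] every zero other than $(\zero,0)$ is hyperbolic and has $\lambda\ne0$;
\item[(c)] the function $\lambda$ is proper on $f^{-1}(\zero)$.
\end{enumerate}
\end{Def}
For $k$ odd, \cite[Thm.~4.4]{AF} concerns $f=p$. For $k$ even, \cite[Thm.~4.28]{AF} concerns a modification of $p$ whose description there includes (a)--(c). Example~\ref{ex:model} verifies these conditions for $p$ when $k$ is odd, and gives a simple model when $k$ is even.

A \emph{crossing curve} is a curve $\lambda\mapsto(\xx(\lambda),\lambda)$ of hyperbolic zeros defined for all $\lambda\in\real$. Call a zero \emph{regular} if the derivative of $f$ in $(\xx,\lambda)$ is onto. Near such a point the zero set is a smooth curve, and we write $\lambda',\lambda''$ for the derivatives of $\lambda$ along it. A \emph{saddle-node} is a regular zero at which $\lambda'=0\ne\lambda''$ and the only eigenvalue of $Df_{\lambda,\xx}$ on the imaginary axis is a simple eigenvalue $0$.

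\begin{lemma}\label{lem:fold}
A regular zero at which $Df_{\lambda,\xx}$ is symmetric is hyperbolic if $\lambda'\ne0$, and is a saddle-node if $\lambda'=0\ne\lambda''$.
\end{lemma}
\begin{proof}
The kernel of $Df_{\lambda,\xx}$ is the intersection of $H\times\{0\}$ with the tangent line to the zero set, and a symmetric map is diagonalizable over $\real$.
\end{proof}

It is familiar from the symmetric problem that the coordinates of a zero of $\nu\xx-Q(\xx)$ solve a common quadratic equation (cf.~\cite{FR}, \cite[Chap.~2]{GS}). We complete the square. The map $(\xx,\nu)\mapsto\yy=\nu\one-2\xx$ is a linear isomorphism $H\times\real\to\real^k$, and
\begin{equation}\label{eq:square}
\xx=-\tfrac12\Pi\yy,\qquad \nu=\tfrac1k\textstyle\sum y_i,\qquad \nu\xx-Q(\xx)=-\tfrac14\Pi(\yy^2).
\end{equation}

\begin{exam}\label{ex:model}
Choose a smooth unbounded function $h$ on $[0,\infty)$ with $h(r)=r^2$ near $0$ and $0<h'(r)\le k^{-2}$ for $r>0$. Put $\nu=\lambda+\sigma h(\|\xx\|)$ and $f=\nu\xx-Q(\xx)$. This is a gradient family, equal to $p$ if $k$ is odd. By~\eqref{eq:square}, its zeros form the $2^k$ rays $\yy=t\ww$, $t\geq0$, $\ww\in\{\pm1\}^k$, and they are regular for $t>0$. On such a ray
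\[
\lambda=jt/k-\sigma h(t\|\Pi\ww\|/2),\qquad j=\textstyle\sum w_i .
\]
Here $\|\Pi\ww\|\le\sqrt k$, and $j=0$ only if $\sigma\ne0$ and $\Pi\ww\neq\zero$. So $|\lambda|$ has positive derivative for $t>0$ and tends to infinity. By Lemma~\ref{lem:fold}, $f$ is a standard model.
\end{exam}

\subsection{Minimal symmetry breaking model: $k$ odd or even}
Let $f$ be a standard model and $W$ a compact neighbourhood of $(\zero,0)$. Choose a smooth $S_k$-invariant function $\chi(\xx,\lambda)$, supported in $W$ and equal to $1$ near $(\zero,0)$. Taking the gradient in $\xx\in H$, define
\[
f^\eta=f-\eta\grad(\chi x_1).
\]
Near the origin this is the perturbation used in~\cite{AF}, up to a rescaling of $\eta$. By construction $f^\eta$ is $S_{k-1}$-equivariant, equals $f$ outside $W$, and is within $O(\eta)$ of $f$ in each $C^r$-norm.

\begin{thm}[{\cite[Thms.~4.4, 4.28]{AF}}]\label{thm:min}
For all sufficiently small $\eta>0$:
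\begin{enumerate}
\item $f^\eta$ has exactly $2^{k-1}-\binom{k-1}{[k/2]}$ non-hyperbolic zeros. They are saddle-nodes and lie in $W$.
\item $f^\eta$ has exactly $\binom{k-1}{[k/2]}$ crossing curves, each of index $(k-1-\sigma)/2$. Every other maximal curve of hyperbolic zeros starts or ends at a saddle-node.
\item Both statements persist under $C^2$-small perturbations, equivariant or not, supported in a given compact set.
\end{enumerate}
\end{thm}

\begin{rem}
The index in (2) is $[k/2]$, as stated in~\cite{AF}, except in the subcritical case $\sigma=1$, where the correct value is $k/2-1$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:min}}
\subsubsection{The zero set near the origin}
Use the coordinates $\yy$ with $\nu=\lambda+\sigma\|\xx\|^2$. On an open neighbourhood $\Omega\subset W$ of the origin where $f=p$ and $\chi=1$, \eqref{eq:square} gives
\[
f^\eta=-\tfrac14\Pi(\yy^2+4\eta\ee_1),\qquad \ee_1=(1,0,\dots,0).
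\]
The zeros in $\Omega$ are thus given by $y_i^2=y_1^2+4\eta$, $2\le i\le k$. They are regular, because $y_2,\dots,y_k\ne0$. These equations define $2^{k-1}$ disjoint curves, one for each $\beps=(\epsilon_2,\dots,\epsilon_k)\in\{\pm1\}^{k-1}$:
\[
\yy=u\,(1,\beps)+v\,(-1,\beps),\qquad u=\sqrt\eta\,e^\theta,\quad v=\sqrt\eta\,e^{-\theta},\quad\theta\in\real .
\]
Put $s=\sum\epsilon_i$, so that $s\equiv\sigma\pmod 2$. Since $\lambda=\frac1k\sum y_i-\frac\sigma4\|\Pi\yy\|^2$ and $uv=\eta$, along the curve we have
\[
\lambda=\phi_{s+1}(u)+\phi_{s-1}(v)+c_s\eta,\qquad
\phi_j(t)=\frac jk\,t-\sigma\,\frac{k^2-j^2}{4k}\,t^2,
\]
where $c_s$ is a constant. With $E=t\,d/dt$, the derivatives in $\theta$ are
\begin{equation}\label{eq:der}
\lambda'=E\phi_{s+1}(u)-E\phi_{s-1}(v),\qquad
\lambda''=E^2\phi_{s+1}(u)+E^2\phi_{s-1}(v).
\end{equation}

\subsubsection{Saddle-nodes and indices}
For each value $j=s\pm1$, the lowest non-zero coefficient of $\phi_j$ has the sign of $j-\sigma$. Fix $b>0$ so small that $\phi_j$, $E\phi_j$ and $E^2\phi_j$ all have this sign on $(0,b]$, and $N=\{\max|y_i|\le b\}\subset\Omega$. For small $\eta$, each curve meets $N$ in the single arc $u+v\le b$. At the ends of this arc, $(u,v)$ tends to $(b,0)$ and $(0,b)$ as $\eta\to0$.

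Suppose $s\ne\sigma$. Then $s+1-\sigma$ and $s-1-\sigma$ have the same sign. By~\eqref{eq:der}, $\lambda''\neq0$ on the arc, and for small $\eta$ the values of $\lambda'$ at its ends have opposite signs. As $f^\eta$ is a gradient family on $\Omega$, Lemma~\ref{lem:fold} shows that the arc contains exactly one saddle-node and is otherwise hyperbolic.

Suppose $s=\sigma$. Then $\lambda'>0$ by~\eqref{eq:der}, so the arc is hyperbolic. Call such an arc \emph{monotone}. At $\theta=0$ we have $\yy=2\sqrt\eta\,(0,\beps)$, and the quadratic form of $Df^\eta_{\lambda,\xx}$ on $H$ is
\[
\sum_{i=1}^k y_i\xi_i^2+2\sigma\langle\xx,\boldsymbol\xi\rangle^2
=2\sqrt\eta\sum_{i=2}^k\epsilon_i\xi_i^2+O(\eta)\|\boldsymbol\xi\|^2 .
\]
Since $\xi_2,\dots,\xi_k$ are coordinates on $H$, the index for small $\eta$ is the number of negative $\epsilon_i$, which is $(k-1-\sigma)/2$. The number of monotone arcs is $\binom{k-1}{(k-1-\sigma)/2}=\binom{k-1}{[k/2]}$.

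\subsubsection{Localization}
Consider the zeros of $f^\eta$ that are non-hyperbolic or have $\lambda=0$. By Definition~\ref{def:model}(b) they lie in the compact set $W$, and their only possible limit point as $\eta\to0$ is the origin. For small $\eta$ they therefore lie in $N$. This proves (1).

Since $\lambda$ is proper on the zero set of $f^\eta$, a hyperbolic zero can be continued in either direction of $\lambda$ indefinitely, unless it reaches a saddle-node. Fix $0<\beta<\min|\phi_{\sigma\pm1}(b)|$. For small $\eta$, all saddle-nodes have $|\lambda|<\beta$, while $\lambda$ takes every value in $[-\beta,\beta]$ on each monotone arc. So each monotone arc extends to a crossing curve. Conversely, a crossing curve is a component of the zero set and has exactly one point with $\lambda=0$. This point lies in $N$, on an arc that contains no saddle-node and so is monotone. Crossing curves thus correspond bijectively to monotone arcs, proving (2).

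\subsubsection{Stability}
Along the zero set, $\det Df^\eta_{\lambda,\xx}$ is a nowhere vanishing smooth multiple of $\lambda'$, by Cramer's rule. Hence the saddle-nodes are non-degenerate zeros of $(f^\eta,\det Df^\eta_{\lambda,\xx})$. Under a $C^2$-small perturbation each persists as a saddle-node, and is the only non-hyperbolic zero nearby. By compactness, no other non-hyperbolic zeros appear. As all zeros are regular, the zero set moves by a small isotopy. So the components without saddle-nodes, which are the crossing curves, keep their number and index. This proves (3). \qed

\section{Concluding comments}
\propG\ enters the proof of Theorem~\ref{thm:main} only to exclude a zero $\uu\ne\zero$ of $Q$ at which the spectrum of $DQ_\uu$ lies on the imaginary axis. Whether the property can fail is left open in~\cite[Remark 3.5]{AF}. It can, as the following variation on~\cite[Examples 3.4(3)]{AF} shows.

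The affine group of $\mathbb F_5$ acts absolutely irreducibly on $\cx^2=\real^4$, with generators
\[
a(z_1,z_2)=(\omega z_1,\omega^2z_2),\qquad b(z_1,z_2)=(\bar z_2,z_1),\qquad \omega=e^{2\pi i/5}.
\]
Form the external tensor product with the rotation group of the cube, acting on $\real^3$. This is an absolutely irreducible representation on $V=\cx^3\oplus\cx^3$, with the quadratic equivariant
\[
Q(\zz_1,\zz_2)=(\bar\zz_1\times\zz_2,\;\bar\zz_2\times\bar\zz_1).
\]
Every quadratic equivariant is a real multiple of $Q$. Indeed, a bilinear map on $\real^3$ that commutes with the rotations of the cube is a multiple of the cross product. Equivariance under $a$ allows only $\bar\zz_1\times\zz_2$ and $\bar\zz_2\times\bar\zz_2=\zero$ in the first component. Then $b^2$ makes the coefficient real, and $b$ determines the second component.

For a real unit vector $\ee$ and $\uu=(\ee,\zero)$, we have $Q(\uu)=\zero$ and
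\[
DQ_\uu(\ww_1,\ww_2)=(\ee\times\ww_2,\;\bar\ww_2\times\ee).
\]
This map is block triangular with skew-symmetric diagonal blocks, so its spectrum lies on the imaginary axis. Hence $\mathcal Q_0=\emptyset$. We have not determined whether a stable family on this representation can have a non-trivial branch of sinks.

\end{document}
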